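# Learning Hidden Weights from Input Timing Alone in Excitatory Spiking Networks with Short Learning Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hebbian rule based on single spikes can drive a weight to a prescribed value if a teacher controls the spikes at that synapse. We ask which networks can be taught when the teacher controls only the input neurons, sends no error signal and observes nothing. We consider noise-free excitatory neurons that fire once per learning cycle, with bounded weights and linearly rising potentials, where one synapse can fire a neuron. The teacher knows the wiring, the delays and the target weights. For generic delays and a sufficiently short learning window, all weights can be taught with arbitrary precision if and only if no single neuron separates another one from the inputs. The network may be deep or recurrent. If the initial weights are known, an inverse polynomial window and polynomially many cycles suffice, with high probability over random delays. If they are unknown and the window is short enough, one fixed input sequence succeeds from all but an arbitrarily small fraction of them. For feedforward networks of logarithmic fan-in we obtain polynomial bounds in this case too.

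**Key words:** controllability, Hebbian learning, hidden neuron, spike-timing-dependent plasticity, spiking neuron, temporal coding

## 1. Introduction

A network of spiking neurons receives information as firing times but stores it as synaptic weights. Ruf and Schmitt [14] showed, in the model of Maass [10], that a Hebbian synapse can convert the one into the other. If a weight changes in proportion to the difference between a postsynaptic and a presynaptic firing time, then a repeated spike pattern drives it to a value that the pattern encodes.

Their teacher needs direct access to each synapse. In their monosynaptic method it makes the presynaptic neuron fire twice. In their parallel method it dictates the firing times on both sides. Most synapses of a network, however, connect neurons that no teacher can reach. The spikes there depend on other weights, which may be unknown and which are themselves changed by the same stimuli. In this article we ask when the whole network can nevertheless be taught through its inputs.

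We keep the rule of [14], applied at every synapse to spikes at most $\tau$ apart, and we keep its linearly rising potentials. Neurons are excitatory and noise-free and fire once per cycle. Weights are confined to an interval, and a single synapse can fire a neuron. Call a neuron a *cut neuron* if it lies on every path from the inputs to some other neuron. For $n$ neurons and $m$ synapses we prove the following.

- If there is a cut neuron and $\tau$ is below a constant times $1/n$, some weight can never be changed (Theorem 2).
- If there is none, a teacher who knows the delays can turn given initial weights into given target weights with any precision. For random delays this fails with probability $O(n^2m^2\tau)$. The number of cycles is polynomial in $n$, $1/\tau$ and the number of correct digits (Theorem 3).
- For almost all delays and sufficiently small $\tau$, the teacher need not know the initial weights, provided a small fraction of them may fail (Theorem 4). For feedforward networks of logarithmic fan-in this holds with polynomial bounds (Theorem 5).

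The teacher never needs the exact learning rates, which may differ between synapses. A fully connected layered network has no cut neuron if every layer but the last has at least two neurons. Neither has a completely connected recurrent network in which two input neurons contact two different cells. In the latter case two synapses give access to all the others.

Later convergence results for spike-based learning also assume that the trained neuron is told when to fire, by teacher forcing [7] or through its errors [12]. Recent control-based methods supply feedback currents [15]. Closest to our question is the work of Borra, Cocco and Monasson [1]. They treat training by stimulation as a control problem for rate-based networks and compute protocols numerically. The effect of stimulation on mean weights between populations is analysed in [5, 6]. We know of no earlier condition under which all weights of a spiking network with unstimulated neurons can provably be set. Our criterion is in the spirit of Lin's structural controllability [8], but it concerns the weights instead of the activity. That unequal delays let different input patterns produce coincidences at different places is the idea behind polychronization [4].

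Section 2 gives the model. Section 3 shows how one hidden synapse can be taught, and Section 4 treats whole networks. Section 5 removes the knowledge of the initial weights.

## 2. Basic Assumptions and Definitions

A network has a set $V$ of $n$ neurons and a set $E$ of $m\ge1$ synapses $\langle u,v\rangle$ with $u\ne v$. Cycles are allowed. The *input neurons* form a set $I$ and have no incoming synapses. All other neurons are called *hidden* and are reachable from $I$. Synapse $e$ has a weight $w_e\in[0,W]$ and a delay $d_e\in[d_{\min},d_{\max}]$, where $0<d_{\min}<d_{\max}$. Unless stated otherwise, probabilities refer to independent uniform delays in this interval.

In each learning cycle the teacher chooses a *stimulus*, that is, one firing time for each input neuron. A hidden neuron $v$ starts at rest and has potential

$$P_v(t)=\sum_{e=\langle u,v\rangle}w_e\,\chi(t-t_u-d_e),\tag{1}$$

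where $t_u$ is the firing time of $u$. The response function $\chi\ge0$ vanishes for $t\le0$ and satisfies $\chi(t)=t$ on $[0,\delta]$. The neuron fires at most once, when $P_v$ first reaches $\Theta>0$. Networks of such excitatory neurons with linear responses are universal approximators when combined with affine encoding and decoding [13].

The *lag* of $e=\langle u,v\rangle$ is $\ell_e=t_v-t_u-d_e$. After each cycle every weight changes by

$$\Delta w_e=\begin{cases}\eta_e\ell_e&\text{if both neurons fired and }|\ell_e|\le\tau,\\0&\text{otherwise,}\end{cases}\tag{2}$$

and is then clipped to $[0,W]$. This is the monosynaptic rule of [14]. We have added the clipping and made explicit the window, which is required there informally. The rates $\eta_e$ lie in a fixed interval $[\eta_{\min},\eta_{\max}]$ of positive numbers.

We fix a range $0<w_{\min}\le w_{\max}<W$ and put

$$a=w_{\min}/2,\qquad \Lambda=\Theta/a,\qquad \kappa=1+W/a,\qquad R=n(d_{\max}+\Lambda).$$

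As in [14], one synapse must be able to fire a neuron within the linear segment, so we assume $\delta\ge\Lambda$. The letters $c$ and $C$ denote small and large positive constants that depend only on $\Theta$, $W$ and the three intervals above. We always assume $\tau\le c$. In particular $\tau\le d_{\min}$, $\tau<\Theta/W$ and $\eta_{\max}\tau\le\min(a,W-w_{\max})$.

A weight vector is *proper* if its nonzero weights lie in $[a,W]$ and every neuron is reachable from $I$ along nonzero synapses. A proper vector is *admissible* if its nonzero weights lie in $[w_{\min},w_{\max}]\cup\{W\}$, and *saturated* if they all equal $W$. A sequence of stimuli *teaches $\widetilde w$ from $w$ with precision $\epsilon$* if, for all learning rates, it turns $w$ into a vector within $\epsilon$ of $\widetilde w$ in the maximum norm.

Our teacher uses only stimuli $(J,s)$, in which the inputs in $J\subseteq I$ fire at time $s$ and the others at time $0$. We write $\ell_e(w,J,s)$ for the resulting lags.

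We compute as if the linear segment never ended. The firing times are then determined by

$$\sum_{e=\langle u,v\rangle}w_e\max(\ell_e,0)=\Theta\qquad\text{for all hidden }v.\tag{3}$$

This gives the true firing times whenever all nonzero synapses have lag at most $\delta$. By (3) that holds for weights of at least $a$. In our constructions a weight in $(0,a)$ occurs only at a synapse of lag at most $\tau$.

A synapse is *active* if its weight and its lag are positive. We let $S_v$ be the total weight of the active synapses entering $v$. Parts (a) and (b) of the next lemma are known for feedforward networks [13].

**LEMMA 1.** *Let $w$ be proper.*

*(a) If every input is delayed by an amount in $[0,\beta]$, so is every neuron. In particular $\ell_e(w,J,s)$ is 1-Lipschitz in $s$.*

*(b) If $w'$ is proper, has the same zeros as $w$ and is within $\xi$ of it, the firing times differ by at most $n\Lambda\xi/a$.*

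*(c) Let $e=\langle u,v\rangle$ have weight $0$ and lag $r$, and give it the weight $y\in[0,W]$. If $r\le0$, no firing time changes. If $r>0$, every lag changes by at most $r$ and $\ell_e$ stays positive. If moreover $|\ell_f|>r$ held for all $f\ne e$, the new lag of $e$ is $rS_v/(S_v+y)$, with $S_v$ taken before the change.*

*(d) If $|\ell_e|<\Theta/W$, then setting $w_e=0$ gives a proper vector. The new lag $r$ of $e$ has the sign of $\ell_e$, and $|\ell_e|\le|r|\le\kappa|\ell_e|$.*

*Proof.* Compare two runs, one of them primed. Suppose that $t\le t'+\beta$ on the inputs. Suppose also that some $\zeta\ge0$ satisfies $\sum w_e(\ell'_e+\zeta)\ge\Theta$ at every hidden neuron, where the sum is over its active synapses in the primed run. By induction, the $j$-th neuron to fire in the primed run satisfies $t\le t'+\beta+j\zeta$. Applied in both directions with $\zeta=0$, this gives (a). For (b) take $\zeta=\Lambda\xi/a$ and use $\ell'_e\le\Lambda$ and $w'_e\le(1+\xi/a)w_e$.

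In (c) the case $r\le0$ is immediate from (3). Let $r>0$. The weight of $e$ does not affect $v$ before the spike arrives, nor any other neuron before $v$ fires. So $t_u$ is unchanged and $t_v$ decreases by less than $r$. Regarding $v$ as an input and using (a), we see that all firing times decrease by amounts in $[0,r]$. Under the additional hypothesis no other spike reaches $v$ during the last $r$ time units before its old firing time. The new lag $\ell$ therefore solves $\Theta-S_v(r-\ell)+y\ell=\Theta$.

In (d) every hidden neuron has an active synapse other than $e$, and this synapse comes from an earlier neuron. So the new vector is proper. If $\ell_e\le0$, nothing changes. Otherwise $v$ lacks a potential of $w_e\ell_e$ at its old firing time, and another active synapse supplies this within time $W\ell_e/a$. □

**LEMMA 2.** *Let $w$ be proper, $e\ne f$ and $g>0$. For a fixed stimulus,*

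$$\Pr(|\ell_e|<g)\le Cg,\qquad \Pr(|\ell_e|<g\text{ and }|\ell_f|<g)\le Cg^2.$$

*For fixed $J$, the probability that both inequalities hold at some $(J,s)$ with $|s|\le R$ is at most $Cng$.*

*Proof.* We may assume $g\le c$. Suppose that both lags are smaller than $g$ in absolute value, and set first $w_e$ and then $w_f$ to zero. By Lemma 1(c,d) we obtain a proper vector in which both are smaller than $3\kappa^2g$. Its firing times do not depend on $d_e$ or $d_f$. Given the other delays, each of these two is thus confined to an interval of length $Cg$. This proves the second bound, and removing only $e$ proves the first.

For the last claim, apply the second bound with $2g$ to $O(n/g)$ values of $s$ at spacing $g$, and use Lemma 1(a). □

## 3. Monosynaptic Learning at a Hidden Synapse

A hidden neuron cannot deliver the second presynaptic spike used in [14]. We use two alternating cycles instead. In the first the spike arrives slightly early, so the weight grows. The larger the weight, the sooner the neuron fires and the smaller this gain becomes. In the second the spike arrives slightly late, and the weight falls by a fixed amount. The two effects balance at a weight determined by the timing.

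Let $w$ be proper with $w_e=0$. We say that $(J,s)$ *isolates* $e$ in $w$ if

$$\ell_e(w,J,s+\sigma)=\sigma\ \text{ for }|\sigma|\le\tau,\qquad |\ell_f(w,J,s)|\ge3\tau\ \text{ for }f\ne e.$$

For $e=\langle u,v\rangle$ and a target value $b\in[w_{\min},w_{\max}]$, let $S=S_v$ at this stimulus and define

$$x^+=\Big(J,\ s+\frac\tau2\Big),\qquad x^-=\Big(J,\ s-\frac\tau2\cdot\frac{S}{S+b}\Big).\tag{4}$$

**THEOREM 1.** *Let $(J,s)$ isolate $e$ in an admissible vector $w$. Let the actual weight of $e$ be any number in $[0,W]$. Let the other actual weights have the same zeros as $w$ and differ from $w$ by at most $\xi\le c\tau/n$. Then $x^+$ and $x^-$ change only the weight of $e$, and the following hold.*

*(a) After $C/\tau$ presentations of $x^+$ this weight equals $W$. After $C/\tau$ presentations of $x^-$ it equals $0$.*

*(b) After $N$ presentations of the pair $x^+,x^-$ its distance from $b$ is at most $W(1-c\tau/n)^N+Cn^2\xi/\tau$.*

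*Proof.* First set the actual weight of $e$ to zero. By Lemma 1(b) the lags differ from those for $w$ by at most $\beta=2n\Lambda\xi/a$, and we may assume $\beta\le\tau/(4\kappa)$. Since $S/(S+b)\ge1/\kappa$, the lags of $e$ under $x^+$ and $x^-$ are $r^+$ and $-r^-$, where

$$\tau/4\le r^+\le3\tau/4,\qquad \tau/(4\kappa)\le r^-\le3\tau/4 .$$

Every other lag has the same sign as for $w$ under $(J,s)$ and exceeds $2\tau$ in absolute value. Hence the active synapses of $v$ are unchanged, and their actual total weight $\bar S$ satisfies $|\bar S-S|\le S\xi/a$.

Now give $e$ any weight $y$. By Lemma 1(c) the other lags stay outside the window. The lag of $e$ is $-r^-$ under $x^-$, and under $x^+$ it is

$$\phi(y)=\frac{r^+\bar S}{\bar S+y}\in[r^+/\kappa,\ r^+].$$

This proves (a).

The pair of stimuli acts on $y$ by

$$h(y)=\max\{0,\ \min\{W,\ y+\eta_e\phi(y)\}-\eta_er^-\}.$$

The derivative of $y+\eta_e\phi(y)$ is $1-\eta_er^+\bar S/(\bar S+y)^2$. It lies in $[0,1-\rho]$ with $\rho=\eta_{\min}\tau/(4\kappa nW)$, so $h$ is a contraction with constant $1-\rho$. At $y=b$ the upper bound $W$ plays no role, and (4) gives

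$$|h(b)-b|\le\eta_e|\phi(b)-r^-|\le\eta_e(2\beta+\tau\xi/a)\le Cn\xi .$$

Thus $|h(y)-b|\le(1-\rho)|y-b|+Cn\xi$. Iteration gives (b). □

For $\xi=0$ the weight converges geometrically to $b$ from every initial value, and the limit does not depend on the learning rate. The main features of the monosynaptic theorem of [14] are therefore retained.

## 4. Learning in Networks

We begin with the obstruction.

**THEOREM 2.** *If the network has a cut neuron and $\tau<\Theta/(nW)$, then for all delays there is a synapse whose weight never changes, whatever the weights and the stimuli.*

*Proof.* Let $z$ be a cut neuron and $D$ the set of other neurons that it separates from $I$. All synapses entering $D$ come from $D\cup\{z\}$. Among those from $z$ choose $e=\langle z,v\rangle$ of least delay. No spike reaches any neuron of $D$ before the one at $e$. During the following $\tau$ time units the potential of $v$ is at most $nW\tau<\Theta$. So $\ell_e>\tau$ whenever $v$ fires. □

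The two-neuron network of [14] has a cut neuron, which explains why a second presynaptic spike is needed there.

From now on we assume that there is no cut neuron. A given synapse need not admit an isolating stimulus at the current weights. The teacher will therefore take the network apart and rebuild it, using temporary connections to carry its signals.

Let $w$ be admissible, and let paths use nonzero synapses only. A synapse $\langle u,v\rangle$ of weight zero is *$J$-free* in $w$ if

1. there is no path from $I\setminus J$ to $v$,
2. there is a path from $I\setminus J$ to $u$, and
3. every path from $J$ to $u$ passes through $v$.

A *step* gives admissible nonzero weights to a set $F$ of synapses that are all $J$-free for the same $J$, or is the reverse of such a change. Steps do not refer to the delays.

A *move* passes from one proper vector to another by changing a single weight from zero to nonzero or back. It comes with a stimulus $(J,s)$, $|s|<R$, at which the lag of that synapse is zero. The firing times at this stimulus are then the same for both vectors. A move is *clean* if its stimulus isolates the synapse in the vector where its weight is zero.

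**LEMMA 3.** *For all delays, a step on $F$ can be split into $|F|$ moves. With probability at least $1-C|F|nm\tau$ they are all clean.*

*Proof.* It suffices to treat the insertion of $F$ into $w$. Let $e=\langle u,v\rangle\in F$ and present $(J,s)$ to $w$. By condition 1, $t_v=s+T_v$ with $T_v$ independent of $s$. Let $T_u$ be the time at which $u$ would fire if $J$, and hence $v$, stayed silent. It is finite by condition 2.

By condition 3, the inputs in $J$ cannot influence $u$ before $v$ fires. So $t_u=T_u$ if $T_u\le t_v$, and $t_u>t_v$ otherwise. With $s_e=T_u+d_e-T_v$ we obtain

$$\ell_e(w,J,s)<0\ \text{ for }s<s_e,\qquad \ell_e(w,J,s)=s-s_e\ \text{ for }s\ge s_e-d_e.\tag{5}$$

Both $T_u$ and $T_v$ lie in $[0,(n-1)(d_{\max}+\Lambda)]$, so $|s_e|<R$.

Insert the synapses in order of decreasing $s_e$. At $(J,s_e)$ all synapses inserted before $e$ have nonpositive lag in $w$. The firing times of $w$ thus still solve (3), and inserting $e$ is a move.

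By Lemma 2, with the stated probability $|\ell_f(w,J,s_e)|\ge3\tau$ for all $e\in F$ and $f\ne e$. In that case the synapses inserted before $e$ have negative lag for all $|s-s_e|\le\tau$. By (5) every move is clean. □

The following order is a directed $st$-numbering in the sense of Plehn and of Cheriyan and Reif [2], and a special case of the low-high orders of [3]. We include a proof for completeness.

**LEMMA 4.** *The neurons can be ordered so that each hidden neuron $v$ has a presynaptic neuron $p(v)$ before it and a presynaptic neuron $q(v)$ after it.*

*Proof.* Here paths may use all synapses. Call $B\subseteq V$ *rooted* if each of its neurons is reachable from an input by a path inside $B$. Call $v\in B$ *exposed* if it is an input or has a presynaptic neuron outside $B$. We show that a nonempty rooted set stays rooted after removing a suitable exposed neuron. Starting from $V$, the order of removal then has the required property.

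Let $D(v)$ be the set of neurons of $B\setminus\{v\}$ that are not reachable from an input inside $B\setminus\{v\}$. Choose an exposed $v$ with $|D(v)|$ minimal, and suppose $D(v)\ne\emptyset$. As $v$ is not a cut neuron, some path from $I$ to $D(v)$ avoids $v$. Let $y$ be its first neuron in $D(v)$. Then $y$ is not an input. Its predecessor lies outside $B$, since otherwise $y$ would be reachable inside $B\setminus\{v\}$. So $y$ is exposed.

Every neuron of $B\setminus D(v)$, including $v$, is reachable inside $B\setminus D(v)$. Hence $D(y)\subseteq D(v)\setminus\{y\}$, contradicting minimality. □

Let $w^*$ be the saturated vector whose nonzero synapses are the $\langle p(v),v\rangle$. We reach it by enlarging a tree one neuron at a time, a standard device for transforming one spanning tree into another (cf. [9]).

**LEMMA 5.** *Every admissible vector can be turned into $w^*$ by steps that insert only the weight $W$ and make at most $3nm$ weight changes in total.*

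*Proof.* We treat the hidden neurons in the order of Lemma 4. Let $v$ be the current one and $A$ the set of all earlier neurons. Assume that the weights entering the neurons of $A$ agree with $w^*$. Put $J=I\cap A$, and let $B$ always denote the set currently reachable from $I\setminus J$ along nonzero synapses. Then $B\cap A=\emptyset$, and no nonzero synapse leaves $B$.

To *separate* means to erase all synapses entering $B$ from outside. This keeps the vector proper. Afterwards each synapse from $B$ to its complement is $J$-free, and each synapse in the other direction is $(I\setminus J)$-free. In particular, separating is a step.

Let $y$ be either $v$ itself or a later neuron with a nonzero synapse to $v$. A *round* for $y$ consists of three operations.

1. Separate, and repeat the following while $v\notin B$. Since $v\notin B$, also $y\notin B$. The sequence $y,q(y),q(q(y)),\dots$ ends in an input outside $A$, which lies in $B$. So it contains some $z\notin B$ with $q(z)\in B$. Insert $\langle q(z),z\rangle$ and separate again. Each repetition enlarges $B$.
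2. Now $v\in B$ and $p(v)\notin B$. Insert $\langle p(v),v\rangle$.
3. Erase all nonzero synapses $\langle u,v\rangle$ for which $u$ is reachable from $I\setminus J$ without passing through $v$. There is at least one.

After operation 3 the vector is proper, because $v$ is reachable through $p(v)$. The erased synapses are $J$-free. Conditions 1 and 2 hold by their choice, and condition 3 holds because $\langle p(v),v\rangle$ is the only nonzero synapse entering the former set $B$. So all three operations consist of steps. None changes a weight entering $A$.

Perform a round for $v$. After a round, every nonzero synapse $\langle y,v\rangle$ with $y\ne p(v)$ comes from a later neuron. While there is one, perform a round for $y$. Such a round inserts no synapse into $v$ except $\langle p(v),v\rangle$, and it erases at least one other. The number of rounds is thus at most the fan-in of $v$, and at the end the weights entering $v$ agree with $w^*$.

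Altogether there are at most $m$ rounds, at most $nm$ insertions and at most $nm+m$ erasures. □

**THEOREM 3.** *Let the network have no cut neuron, and let $w$ and $\widetilde w$ be admissible. With probability at least $1-Cn^2m^2\tau$ over the delays, for every $\epsilon\in(0,1)$ some sequence of at most*

$$C\,\frac{nm}{\tau}\Big(m\log\frac n\tau+\log\frac1\epsilon\Big)\tag{6}$$

*stimuli teaches $\widetilde w$ from $w$ with precision $\epsilon$.*

*Proof.* Use Lemma 5 to go from $w$ to $w^*$, and use it backwards to go from $w^*$ to $\widetilde w$. These steps do not depend on the delays. By Lemma 3 they split into at most $6nm$ moves, which are all clean with the stated probability. At most $m$ moves write a value other than $0$ or $W$. We carry these out by Theorem 1(b) with $N$ pairs, and the others by Theorem 1(a).

The latter moves are exact. Put $L=Cn^2/\tau\ge2$ and $\nu=W(1-c\tau/n)^N$. Each of the former moves raises an error bound $\xi$ to at most $L\xi+\nu$, so the error never exceeds $L^m\nu$. Choose $N$ such that $L^m\nu\le\min(\epsilon,c\tau/n)$. Then Theorem 1 applies to every move, and the final error is at most $\epsilon$. The number of stimuli is at most $2mN+Cnm/\tau$, which gives (6). □

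The zeros of $\widetilde w$ are attained exactly. By Lemma 1(b), the taught network reproduces all firing times of the target network to within $Cn\epsilon$, for every input pattern.

## 5. Learning from Unknown Initial Weights

We now precede the sequence of Theorem 3 by one that brings most initial vectors to the same saturated vector. A *block* is the repeated presentation of one stimulus. For admissible $w^0$, let $\mathcal S(w^0)$ be the finite set of proper vectors $w$ with $w_e\in\{0,w^0_e,W\}$ for all $e$.

**LEMMA 6.** *Let $w$ be proper, and consider a stimulus at which at most one synapse has $|\ell|<4\kappa\tau$. If no synapse has $0<|\ell|\le\tau$, a block changes nothing. If $0<|\ell_e|\le\tau$, it changes only $w_e$, and no lag changes sign. After $C/|\ell_e|$ or more presentations, $w_e$ equals $W$ if $\ell_e>0$ and equals $0$ if $\ell_e<0$.*

*Proof.* The first claim is clear. For the rest, let $r$ be the lag of $e$ at $w_e=0$, so that $|r|\le\kappa\tau$ by Lemma 1(d). By Lemma 1(c) the other lags keep their signs. Their absolute values are at least $3\kappa\tau$ at $w_e=0$ and at least $2\kappa\tau$ at every value of $w_e$. A negative lag of $e$ stays constant. A positive one equals $rS_v/(S_v+w_e)$, with $S_v$ taken at $w_e=0$, and stays in $[r/\kappa,\tau]$ as $w_e$ grows. □

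We write $\Phi_{J,s}(w)$ for the final vector. The next lemma shows that a move intended for one saturated vector cannot act as a different move on another.

**LEMMA 7.** *Let $w,w'$ be proper vectors that are equal or both saturated. For almost all delays the following holds at every $(J,s)$. If $\ell_e(w,J,s)=\ell_{e'}(w',J,s)=0$, then $e=e'$, and there is $\alpha\ne0$ such that $\ell_e(w,J,s+\sigma)$ and $\ell_e(w',J,s+\sigma)$ both have the sign of $\alpha\sigma$ for small $|\sigma|$.*

*Proof.* Fix the set of active synapses for $w$. It contains no cycle, and (3) reads

$$t_z=\frac{\Theta}{S_z}+\sum_{f=\langle y,z\rangle\text{ active}}\frac{w_f}{S_z}\,(t_y+d_f).$$

Consider the random walk that goes backwards from $z$ along an active synapse $f$ with probability $w_f/S_z$. For $e=\langle u,v\rangle$, let $\psi(z)$ be the probability of visiting $z$ from $v$ minus that of visiting it from $u$. Expanding the equations gives

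$$\ell_e=\alpha s+\sum_f\varphi_fd_f+\beta,\qquad \alpha=\sum_{z\in J}\psi(z),\qquad \beta=\sum_{z\text{ hidden}}\psi(z)\frac{\Theta}{S_z}.$$

Since $\ell_e=0$, the synapse $e$ is inactive and $\varphi_e=-1$. An active synapse $f$ entering $z$ has $\varphi_f=\psi(z)w_f/S_z$, and all other entries vanish. Also $\psi(v)=1$, because $t_u<t_v$. Hence $v$ is the only neuron on whose incoming synapses $\varphi$ takes both signs. Define $\alpha',\varphi',\beta',\psi'$ in the same way from $w'$ and $e'$.

If $\alpha=0$ or $\alpha'=0$, the delays lie in a hyperplane. If the two triples of coefficients are not proportional, eliminating $s$ again gives a nontrivial affine equation for the delays. There are finitely many choices of $J,e,e'$ and the active sets. Outside finitely many hyperplanes we therefore have $\alpha\ne0$ and

$$(\alpha',\varphi',\beta')=\lambda(\alpha,\varphi,\beta)\qquad\text{with }\lambda\ne0.$$

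If $w=w'$, then $e'$ is inactive and $\varphi_{e'}\ne0$. So $e'=e$ and $\lambda=1$.

Now let both vectors be saturated. By the sign property, $e'$ also enters $v$. If $\lambda>0$, comparing the unique negative entries at $v$ gives $e=e'$ and $\lambda=1$. If $\lambda<0$, then $v$ has exactly one active synapse for each vector. So $\lambda=-1$ and $S_v=S'_v=W$. For hidden $z\ne v$, summing $\varphi$ over its incoming synapses gives $\psi'(z)=-\psi(z)$. If this number is nonzero, $z$ has the same active synapses for both vectors, and so $S_z=S'_z$. Therefore $\beta+\beta'=2\Theta/W$, which contradicts $\lambda=-1$.

Finally, by the case of equal vectors we may assume that no other lag vanishes for $w$ or for $w'$. With the weight of $e$ set to zero, the active sets are then constant near $s$, and both lags equal $\alpha\sigma$. By Lemma 1(c), restoring the weight preserves the sign. □

**THEOREM 4.** *Let the network have no cut neuron, let $\widetilde w$ be admissible, and let $\mu$ be any probability distribution on admissible vectors. For almost all delays and every $\gamma>0$ there is $\tau_0>0$ with the following property. For all $\tau\le\tau_0$ and $\epsilon>0$, a single finite sequence of stimuli teaches $\widetilde w$ with precision $\epsilon$ from all initial vectors in a set of $\mu$-measure at least $1-\gamma$.*

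*Proof.* By Fubini's theorem, almost all delays satisfy Lemma 7 for all saturated pairs and, for $\mu$-almost every $w^0$, for all pairs $(w,w)$ with $w\in\mathcal S(w^0)$. A clean move stays clean when $\tau$ decreases. So for almost all delays the conclusion of Theorem 3 also holds for every saturated initial vector once $\tau$ is small enough. Fix such delays.

Let $g(w^0)$ be the minimum of the second smallest $|\ell_f(w,J,s)|$ over $w\in\mathcal S(w^0)$, $J\subseteq I$ and $|s|\le R$. By compactness it is positive for $\mu$-almost every $w^0$. Choose $\tau_0$ so small that $g(w^0)\ge4\kappa\tau_0$ on a set $G$ of measure greater than $1-\gamma$, and that Theorem 3 applies as above.

Join two saturated vectors if a move leads from one to the other. This undirected graph is connected by Lemmas 3 and 5. Fix one stimulus for each edge, and decrease $\tau_0$ below every nonzero $|\ell_f|$ that any saturated vector has at one of these stimuli.

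Let $\tau\le\tau_0$ and $w^0\in G$. Draw stimuli $(J,s)$ independently, with $J\subseteq I$ and $s\in[-R,R]$ uniform. Apply the maps $\Phi_{J,s}$ to two copies of the network, starting at $w^0$ and at $w^*$. This is a finite Markov chain: the first copy stays in $\mathcal S(w^0)$ and the second stays saturated. We claim that the copies eventually agree with probability one. It suffices to show that from every state they can be made to agree with positive probability.

By Lemma 7, any move of the first copy that writes $0$ or $W$ is performed by $\Phi_{J,s+\sigma}$ for all small $\sigma$ of one sign. It thus has positive probability. By Lemmas 3 and 5 we may therefore assume that both copies are saturated, say $w\ne w'$.

We now let the first copy pursue the second, an argument used in [11] to gather particles under a common control. Move the first copy along a shortest path from $w$ to $w'$, using the fixed stimuli with small $\sigma$. By Lemma 7 and the choice of $\tau_0$, at each move the second copy either stays unchanged or makes a move that writes the same value into the same synapse.

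As long as both copies move, their distance does not exceed its initial value. Indeed, the rest of the path followed by the moves of the second copy joins them. The first time the second copy stays unchanged, the distance drops below its initial value. This happens at the latest at the first move on a synapse where $w$ and $w'$ differ, since the second copy already has the value being written. Induction on the distance proves the claim.

Now draw $w^0$ from $\mu$ as well. For large $K$, with probability greater than $1-\gamma$ we have $w^0\in G$ and the copies agree after $K$ stimuli. By Lemma 6, for large $M$ this bound remains true if we also require that blocks of $M$ presentations realize all $K$ maps, for all learning rates. By Fubini's theorem, some fixed sequence of $K$ blocks achieves this on a set of $\mu$-measure at least $1-\gamma$. All initial vectors in that set end in the same saturated vector, namely that of the second copy. Appending the sequence of Theorem 3 completes the proof. □

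This proof gives no polynomial bound on $1/\tau_0$ or on the number of cycles. In sparse feedforward networks the neurons can be reset one after another, and we obtain both.

**THEOREM 5.** *Let the network be acyclic, without cut neuron and of maximal fan-in $k$. Let $\widetilde w$ be admissible and $\epsilon\in(0,1)$. To each delay vector one can assign a sequence of stimuli, of length at most $Cn^2m/\tau^3$ plus (6), with the following property. For every admissible $w^0$, with probability at least $1-C\,9^kn^3m^2\tau$ over the delays, the sequence teaches $\widetilde w$ from $w^0$ with precision $\epsilon$.*

*Proof.* Number the hidden neurons $z_1,z_2,\dots$ topologically, and let $U_i=I\cup\{z_1,\dots,z_{i-1}\}$. The subnetwork on $U_i$ has no cut neuron and is not influenced by the other neurons. Suppose that its weights form a fixed saturated vector, independent of $w^0$ and of the delays. Phase $i$ establishes the same for $U_{i+1}$.

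*The stimuli.* Let $v=z_i$, let $u$ be its first presynaptic neuron in the order of Lemma 4, and put $e=\langle u,v\rangle$. Consider the saturated vector on $U_i$ in which a hidden neuron $z$ is driven only by $p(z)$ if it comes no later than $u$, and only by $q(z)$ otherwise. Bring $U_i$ to this vector as in Theorem 3. This takes at most $6nm$ moves, each carried out by one block of length $C/\tau$.

Let $J$ consist of the inputs that come no later than $u$. Under $(J,s)$ the spike at $e$ arrives at time $s+T_e$, and the spike at any other synapse $f$ of $v$ arrives at time $T_f$. Here $T_e,T_f\in[0,R-\Lambda)$ do not depend on $s$.

In a *sweep*, $s$ runs from $R$ down to $-R$ through $O(n/\tau)$ fixed values at spacing at most $\tau/2$. Each value gets a block of length $C/\tau^2$, but the block is left empty if a synapse of $U_i$ has $|\ell|\le\tau$.

Perform $k$ sweeps. Then repeat the whole procedure with the order of Lemma 4 reversed, so that $p$ and $q$ exchange roles and $u$ is replaced by the last presynaptic neuron $u'\ne u$. After the final phase, append the sequence of Theorem 3.

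*Correctness.* Call the block of a move *regular* if the move is clean in $U_i$ and, at the start of the block, all synapses outside $U_i$ have $|\ell|\ge4\kappa\tau$. By Lemma 1(c) such a block changes nothing outside $U_i$. Call a block of a sweep, empty or not, *regular* if at its start at most one synapse has $|\ell|<4\kappa\tau$ and none has $|\ell|<\tau^2$. While all blocks are regular, the weights of $U_i$ are as planned, and by Lemma 6 the whole vector lies in $\mathcal S(w^0)$ between blocks.

Consider a sweep of regular blocks. Lags keep their signs within a block and change by at most $\tau/2$ from the end of one block to the start of the next. In the last block $\ell_e>0$. If $\ell_e$ is ever negative, the block after the last such occasion starts with $0<\ell_e\le\tau/2$. By regularity it is not empty, so it sets $w_e=W$ for the rest of the sweep. If $\ell_e$ is never negative, $w_e$ never decreases.

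If another synapse of $v$ is nonzero at the start, then $\ell_e<0$ at $s=R$. Otherwise $w_e$ is nonzero at the start. In both cases $w_e\ne0$ at the end, and so all other synapses $f$ of $v$ have negative lag in the last block.

By the same reasoning, such an $f$ ends with weight zero if its lag is ever positive, and otherwise its weight never increases. If some of these synapses are nonzero at the start, one of them is active at $s=R$. Each sweep therefore reduces their number, and after $k$ sweeps only $e$ is nonzero. In the second half of the phase the first sweep consequently gives $\langle u',v\rangle$ the weight $W$. At the end of the phase this synapse has weight $W$ and all other synapses of $v$ have weight zero.

*Probability.* By Lemma 3, all moves are clean except with probability $Cn^3m^2\tau$. We bound the probability that a given block of phase $i$ is the first to violate the conditions on the lags.

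The stimuli up to this block depend only on the delays within $U_i$. For $j\ge i$, the firing times in $U_j$ at the start of the block thus depend only on the delays within $U_j$. Condition on these delays. There are fewer than $3^k$ possibilities in $\mathcal S(w^0)$ for the weights entering $z_j$. Apply Lemma 2 to each of them, regarding the presynaptic neurons of $z_j$ as inputs.

It follows that the event that some possibility gives $|\ell_f|<g$ at a given synapse of $z_j$ has conditional probability at most $C3^kg$. The corresponding event for two synapses of $z_j$ has conditional probability at most $C3^kg^2$. Both events are determined by the delays within $U_{j+1}$, so the bounds for different neurons multiply. In a sweep, Lemma 2 applies directly to the synapses within $U_i$, since their planned weights and the stimulus are fixed.

The probability in question is therefore at most $C3^km\tau$ for the block of a move and at most $C9^km^2\tau^2$ for a block of a sweep. There are at most $12n^2m$ blocks of the first kind and $Ckn^2/\tau$ of the second. Summing the probabilities and the lengths gives the theorem. □

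For $k=O(\log n)$, an inverse polynomial window and polynomially many cycles thus suffice.

The linear form of rule (2) was used only in Theorem 1(b) and in counting presentations. Consider instead a rule $\Delta w_e=\eta H(\ell_e)$ with $|H|\le1$, where $H$ is continuous with the sign of $\ell$ for $0<|\ell|\le\tau$ and vanishes elsewhere. This includes the usual exponential windows cut off at $\tau$. Theorem 1(a) and Lemma 6 remain true with different numbers of presentations. A teacher who knows $\eta$ and $H$ can compute the weights from any known state onwards. It can replace Theorem 1(b) by presenting $x^+$ until the weight first reaches $b$, with error at most $\eta$ at each synapse. For $\eta\le c\tau/n$, Theorems 3 and 4 therefore hold for every such rule with precision $\eta$, apart from the bound (6).

## 6. Conclusions

We have determined which excitatory single-spike networks can be taught through their inputs by a Hebbian timing rule, for generic delays and short learning windows. The only obstacle is a neuron that separates others from the inputs. Depth, recurrence and the absence of an error signal do not prevent teaching, and neither do unknown initial weights, apart from a small fraction of them.

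The assumptions limit what this says about biological systems. The teacher knows the delays and the target weights, and its spike times are exact. The window must shrink as the network grows. It remains open whether similar results hold with inhibition, with noise, or with a window of fixed length. It is also open whether Theorem 4 holds with polynomial bounds for dense or recurrent networks.
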